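# The two-thirds law: instability of the Dantzig selector relative to the lasso

Claude

*Autonomous unpublished manuscript*

**Summary.** The Dantzig selector and the lasso satisfy similar error bounds, yet the coefficient paths of the former look much rougher. We determine the size of this difference for Gaussian designs with $p$ proportional to $n$. A perturbation of relative size $\delta$ moves the lasso by $O(\delta)$, but it moves an unsaturated Dantzig selector fit by order $\delta^{2/3}$. The law holds for changes in the tuning parameter, for noise added to the response and for deletion of observations. The upper and lower bounds match without logarithmic factors, down to the scale $\delta=n^{-3/2}$ at which the response becomes linear. Consequently the coefficient path is rough at every intermediate scale, deleting one observation has an effect of order $n^{-1/3}$ instead of $n^{-1/2}$, and the jackknife overstates the variance by a power of $n$.

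*Keywords*: Dantzig selector; DASSO; Jackknife; Kac–Rice formula; Lasso; Stability

## 1. Introduction

Suppose that $n$ responses follow the linear model
$$Y=X\beta^*+\varepsilon, \tag{1}$$
with $p$ predictors. The Dantzig selector (Candes and Tao, 2007) is the solution $\hat\beta=\hat\beta(\lambda)$ of
$$\min\|\beta\|_1\qquad\text{subject to }\|X^{\rm T}(Y-X\beta)\|_\infty\le\lambda, \tag{2}$$
and the lasso (Tibshirani, 1996) minimizes
$$\tfrac12\|Y-X\beta\|^2+\lambda\|\beta\|_1. \tag{3}$$
Here $\|\cdot\|$ denotes the Euclidean or operator norm.

Much of the theory stresses the similarity of these estimators. Bickel *et al.* (2009) proved parallel oracle inequalities. James *et al.* (2009) gave conditions under which the two coincide, and introduced the DASSO algorithm for computing the piecewise linear path of problem (2). However, Efron *et al.* (2007) and James *et al.* (2009) both observed that this path is more erratic than that of the lasso. The latter were concerned that a small change in $\lambda$ might change the estimate greatly, with consequences for cross-validation.

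Existing results do not quantify the effect. Solutions of linear programs are Lipschitz in the right-hand side (Mangasarian and Shiau, 1987), but the constant depends on the matrix. Meinshausen *et al.* (2007) exhibited a discontinuity in the design when $p=3$, and Dicker and Lin (2013) studied continuity for fixed $p$. Pang *et al.* (2017) bounded the sparsity of solutions along the path. We know of no result that gives the order of the Dantzig selector's response to a perturbation in growing dimension.

This paper finds that order for Gaussian designs. A perturbation of size $\delta$ moves the coefficients by order $\delta^{2/3}$, and this holds for three different kinds of perturbation. The two estimators therefore differ in the exponent that governs their stability.

Section 2 states the law and explains its origin. Section 3 makes the comparison with the lasso and gives consequences for path computation and resampling. Section 4 discusses limitations. All proofs are in Appendices A–F.

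## 2. The two-thirds law

### 2.1. Setting

Fix $\eta\in(0,\frac12)$ and a compact interval $I\subset(0,\infty)$ of positive length. The entries of $X$ are independent $N(0,1/n)$ variables, so the columns have approximately unit length. The error $\varepsilon\sim N(0,I_n)$ is independent of $X$. We assume that
$$p\le n/\eta,\qquad \|\beta^*\|^2\le n/\eta,\qquad \#\{j:\beta_j^*=0\}\ge\eta n. \tag{4}$$
We take $\lambda\in I$, as is usual in the proportional regime (Bayati and Montanari, 2012).

Call a fit *saturated* if it has more than $(1-\eta)n$ non-zero coefficients. Appendix A shows that saturation has exponentially small probability if
$$p\le(1-\eta)n\qquad\text{or}\qquad \min I\ge\lambda_0, \tag{5}$$
where $\lambda_0$ depends only on $\eta$.

We consider three perturbations of size $\delta$, and write $\hat\beta'$ for the perturbed estimate.

* **P1 (tuning).** Draw $\lambda$ uniformly from $I$, independently of the data, and replace it by $\lambda+\delta$.
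* **P2 (jitter).** Fix $\lambda\in I$ and replace $Y$ by $Y+\delta\tilde\varepsilon$, where $\tilde\varepsilon\sim N(0,I_n)$ is independent of the data.
* **P3 (deletion).** Fix $\lambda\in I$ and remove a specified set $R$ of $m\ge1$ observations. Here $\delta=(m/n)^{1/2}$.

### 2.2. Main result

Put $\psi=\min(\delta^{2/3},\delta\sqrt n)$, so that $\psi=\delta^{2/3}$ whenever $\delta\ge n^{-3/2}$.

**Theorem 1.** For every $\tau>0$ there are positive constants $C,\delta_0,n_0$, depending only on $\tau,\eta,I$, with the following property. Let $n\ge n_0$ and $0<\delta\le\delta_0$, and apply any one of P1–P3. With probability at least $1-\tau$, either $\hat\beta$ is saturated or all of the following hold.

(a) The coefficients satisfy
$$C^{-1}\psi\le n^{-1/2}\|\hat\beta'-\hat\beta\|\le C\psi. \tag{6}$$

(b) The same bounds hold for $n^{-1/2}\|X(\hat\beta'-\hat\beta)\|$.

(c) At least $n/C$ coefficients each move by at least $\psi/C$.

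The size $\delta$ may be a small constant or may decrease with $n$ at any rate. Part (c) shows that the instability is shared by a positive fraction of the coefficients.

### 2.3. Origin of the exponent

The following heuristic guides the proof. Suppose that a typical coefficient or residual correlation moves by $x$. Then about $nx$ of these quantities reach a boundary. Each such event contributes about $x^2$ to a duality gap between the two solutions. The total gap is of order $n\delta^2$, which suggests $nx^3\asymp n\delta^2$. Aldous and Percus (2003) predicted a related cubic relation for near-optimal solutions of random combinatorial problems.

The lower bound rests on a structural difference from the lasso. Let $A$ be the set of predictors whose constraints in problem (2) are tight, and let $B$ be the support of $\hat\beta$. For the lasso these two sets agree. Efron *et al.* (2007) noticed that they need not agree for the Dantzig selector, and DASSO has to maintain them separately. In our setting they differ extensively.

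**Theorem 2.** There is $\kappa\in(0,\eta)$, depending only on $\eta$ and $I$, such that for every $\lambda\in I$ and all large $n$,
$$P(\hat\beta\text{ is unsaturated and }|A\setminus B|\le\kappa n)\le e^{-\kappa n}.$$

The columns in $A\setminus B$ constrain the fit without being used in it. They therefore remain largely random after we condition on the solution. This randomness forces any change in the fit to be nearly orthogonal to the perturbation that caused it, so the change must be much larger than the perturbation.

The proofs use several established ideas. We obtain the law of the solution by the Kac–Rice method (Azaïs and Wschebor, 2009), starting from the primal–dual description used by Asif and Romberg (2009). Bounds on nearly tight constraints are central to smoothed analysis of the simplex method (Spielman and Teng, 2004; Bach and Huiberts, 2025). Adding or removing one column is a standard device, which Sharma (2026) applied to lasso paths. Part (c) uses the compressible vector argument of Rudelson and Vershynin (2008).

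## 3. The Dantzig selector *versus* the lasso

### 3.1. Stability of the lasso

The following consequence of a standard monotonicity argument provides the benchmark.

**Proposition 1.** Under each of P1–P3, the lasso estimates satisfy $E\|X(\hat\beta'_{\rm L}-\hat\beta_{\rm L})\|^2\le Cn\delta^2$ for $\delta\le\frac12$ and large $n$. On the event that the two fits together use at most $(1-\eta)n$ predictors, $n^{-1/2}\|\hat\beta'_{\rm L}-\hat\beta_{\rm L}\|=O_P(\delta)$.

Thus the Dantzig selector moves further than the lasso by a factor of at least order $\min(\delta^{-1/3},\sqrt n)$.

### 3.2. Roughness of the coefficient path

For a new Gaussian covariate vector, the prediction is a Gaussian process in $\lambda$, conditionally on the data. By theorem 1 its increments typically have standard deviation of order $\delta^{2/3}$ for $\delta\ge n^{-3/2}$. This is the scaling of fractional Brownian motion with Hurst index $\frac23$. The roughness also limits every piecewise linear approximation of the path.

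**Corollary 1.** Assume condition (5). For every $\tau>0$ there is $C$ such that the following holds for large $n$ and each $0\le h\le1/C$, with probability at least $1-\tau$. Every piecewise affine function of $\lambda$ that stays within $h\sqrt n$ of $\hat\beta(\lambda)$ on $I$ has at least $C^{-1}\min(1/h,n)^{3/2}$ pieces.

The knots may be chosen after seeing the data. The end point $h=0$ shows that DASSO needs at least order $n^{3/2}$ steps here, rather than the order $\min(n,p)$ that James *et al.* (2009) reported as typical. The exponent $\frac32$ also occurs in Borgwardt's (1987) analysis of linear programs with independent Gaussian constraints.

### 3.3. Cross-validation and the jackknife

In $K$-fold cross-validation with large $K$ and fixed $\lambda$, a training fit differs from the full fit by order $K^{-1/3}$ on the scale of inequality (6). For the lasso the difference is $O_P(K^{-1/2})$. The case $K=n$ has the following consequence. Let $\hat\beta^{(-i)}$ be the Dantzig selector computed without observation $i$.

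**Corollary 2.** Assume condition (5) and fix $\lambda\in I$. For every $\tau>0$ there is $C$ such that, for large $n$,
$$P\Big(\sum_{i=1}^n\|\hat\beta^{(-i)}-\hat\beta\|^2\ge n^{4/3}/C\Big)\ge1-\tau,\qquad\text{whereas}\quad E\|\hat\beta-\beta^*\|^2\le Cn .$$

The jackknife, centred at the full sample estimate, therefore overstates the total variance by a factor of at least order $n^{1/3}$. For least squares in the proportional regime the inflation is only a constant factor (El Karoui and Purdom, 2018).

## 4. Discussion

The erratic paths seen in numerical work persist as the dimension grows. They occur even with independent predictors and $p<n$, where the design is well conditioned. At the same time, the upper bound in theorem 1 shows that a small perturbation typically has a small effect, uniformly in the dimension. Derivatives conceal this. The local slope is of order $\sqrt n$, but it describes the estimator only over distances of order $n^{-3/2}$.

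Our results concern independent Gaussian predictors, unsaturated fits and $\lambda$ of constant order. They do not cover $p\gg n$ or the choice $\lambda=\sqrt{2\log p}$, and the statement for P1 concerns a typical point of $I$. We conjecture that the rescaled prediction path converges locally to fractional Brownian motion, but we have proved only the order of its increments.

## Appendix A: Preliminaries

Constants $C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $\eta$ and $I$ unless stated otherwise, and $n$ is large. An event is *overwhelming* if it fails with probability at most $e^{-n/C}$. A predictor is *null* if $\beta_j^*=0$. We drop hats and write $G=X^{\rm T}X$ and $G_{AB}=X_A^{\rm T}X_B$. In Appendices A–D, $\lambda\in I$ is fixed.

### A.1. Duality

The dual of problem (2) maximizes $Y^{\rm T}Xu-\lambda\|u\|_1$ subject to $\|Gu\|_\infty\le1$. Put
$$r=Y-X\beta,\qquad v=Xu,\qquad c=X^{\rm T}r,\qquad d=X^{\rm T}v .$$
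A pair $(\beta,u)$ is optimal if and only if
$$c\in\lambda\,\partial\|u\|_1,\qquad d\in\partial\|\beta\|_1. \tag{7}$$

Almost surely, $\det G_{AB}\neq0$ whenever $|A|=|B|\le n$, and $\det(G_{AB},s)\ne0$ whenever $|A|=|B|+1\le n+1$ and $s$ is a sign vector. To see that these polynomials in $X$ are not identically zero, take $X_B$ orthonormal, copy the columns of $B\setminus A$ into $A\setminus B$, and set any remaining column to zero. It follows that
$$|\operatorname{supp}\beta|\le\#\{j:|d_j|=1\}\le|\operatorname{supp}u|\le\#\{j:|c_j|=\lambda\}\le n .$$
Given $X$, the vector $X_A^{\rm T}Y$ has a density for every $|A|\le n$. Hence almost surely at most $|\operatorname{supp}\beta|$ constraints are tight, and the four cardinalities are equal. Thus
$$A=\operatorname{supp}u=\{j:|c_j|=\lambda\},\qquad B=\operatorname{supp}\beta=\{j:|d_j|=1\},\qquad |A|=|B|.$$

Call $\pi=(\operatorname{sgn}u,\operatorname{sgn}\beta)$ the *pattern*, and put $s=\operatorname{sgn}u$. There are at most $9^p$ patterns, and each determines
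$$\beta_B=G_{AB}^{-1}(X_A^{\rm T}Y-\lambda s_A),\qquad u_A=G_{BA}^{-1}\operatorname{sgn}\beta_B .$$
The optimal set is finite and convex, so the solution is unique.

Strong duality gives $\|\beta\|_1+\lambda\|u\|_1=Y^{\rm T}v$. Also $\|v\|^2=u^{\rm T}d\le\|u\|_1$ and $\|r\|^2=Y^{\rm T}r-\beta^{\rm T}c$. Therefore
$$\lambda\|v\|\le\|Y\|,\qquad \lambda\|\beta\|_1+\lambda^2\|u\|_1\le\|Y\|^2,\qquad \|r\|\le2\|Y\|. \tag{8}$$
In particular $\lambda^2|A|\le4\|X\|^2\|Y\|^2$, which justifies condition (5).

### A.2. A good event

Let $\mathcal U$ be the event that the fit is unsaturated. There is an overwhelming event $\mathcal G$ on which the following hold.

* (G1) $\|X\|\lesssim1$ and $\|Y\|\lesssim\sqrt n$.
* (G2) For all $|T|\le(1-\eta/2)n$, the least singular value of $X_T$ is $\gtrsim1$, and both $Y$ and $\tilde\varepsilon$ are at distance $\gtrsim\sqrt n$ from $\operatorname{span}X_T$.
* (G3) On $\mathcal U$, the distance from $Y$ to $\operatorname{span}(X_B,v)$ is $\gtrsim\sqrt n$.
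* (G4) $|A|\gtrsim n$.

Property (G1) is standard. For the next two, recall that an $N(\mu,I_k)$ vector has norm at most $h\sqrt k$ with probability at most $(Ch)^k$. For the singular values, apply this with $k=n$ on a net of $(C/h)^{|T|}$ unit vectors. For the distances, apply it conditionally on $X$ with $k\ge\eta n/2$, noting that $X$ and the pattern determine $v$. A small constant $h$ absorbs the union over sets and patterns.

For (G4), fix a pattern with $|A|\le hn$, where $h\le\eta/4$. Its residual is independent of the null columns outside $A\cup B$, of which there are at least $\eta n/2$. If this residual has norm $\gtrsim\sqrt n$, as it does under (G2), each such column violates its constraint with probability $\gtrsim1$. For small $h$ the resulting exponential bound outweighs the number of these patterns.

Separating the $\lfloor n/2\rfloor$ largest entries of a vector $b$ and using (G1) and (G2) gives $\|b\|\lesssim\|Xb\|+\|b\|_1/\sqrt n$. Put $\nu=\|v\|$ and $\rho=\operatorname{dist}(r,\operatorname{span}v)$. Since $\|d\|^2\ge|B|$, we obtain
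$$\|\beta\|,\|u\|,\|c\|,\|d\|\lesssim\sqrt n\ \text{ and }\ \nu\asymp\sqrt n\quad\text{on }\mathcal G,\qquad \rho\asymp\sqrt n\quad\text{on }\mathcal G\cap\mathcal U. \tag{9}$$
Using inequalities (8) outside $\mathcal G$ then gives
$$E(\|\beta\|^2+\|u\|^2)\lesssim n. \tag{10}$$

## Appendix B: The law of the solution

For a pattern $\pi$ with $|A|=|B|\ge1$, let $Q_\pi$ be the set of $q=(\beta,u,c,d)$ that have this pattern, satisfy condition (7), and have $|c_j|<\lambda$ outside $A$ and $|d_j|<1$ outside $B$. This is an open set in the $2p$ *free coordinates* $(\beta_B,u_A,c_{A^c},d_{B^c})$.

Let $P_u=I_p-uu^{\rm T}/\|u\|^2$. Given $q$ with $u^{\rm T}d>0$, a number $\rho>0$ and an $(n-2)\times p$ matrix $Z$, define
$$\nu=(u^{\rm T}d)^{1/2},\quad \alpha=u^{\rm T}c/\nu^2,\quad \theta=\beta^*-\beta,\quad a_1=d/\nu,\quad a_2=(c-\alpha d)/\rho,$$
$$X^\circ=\begin{pmatrix}a_1^{\rm T}\\ a_2^{\rm T}\\ ZP_u\end{pmatrix},\qquad \varepsilon^\circ=\alpha\nu e_1+\rho e_2-X^\circ\theta. \tag{11}$$
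Here $e_1,e_2$ are the first two coordinate vectors. For the data $(X^\circ,\varepsilon^\circ)$, the pair $(\beta,u)$ has $v=\nu e_1$, $r=\alpha v+\rho e_2$ and the prescribed $c$ and $d$. Let $D=\det G_{AB}$, computed from $X^\circ$, and put
$$f=k_n\Big(\frac n{2\pi}\Big)^{p}\Big(\frac{\nu}{\|u\|}\Big)^{n-2}\nu^{-p}\rho^{\,n-p-1}\exp\Big\{-\frac n2(\|a_1\|^2+\|a_2\|^2)-\frac12\|\varepsilon^\circ\|^2\Big\}. \tag{12}$$
Set $f=0$ when $u^{\rm T}d\le0$.

**Lemma 1.** Let $Z$ have independent $N(0,1/n)$ entries, and let $O$ be an independent Haar orthogonal matrix. There is a constant $k_n$, depending only on $n$, such that for every measurable $\Phi\ge0$,
$$E\{\Phi(X,\varepsilon,q);\text{ pattern }\pi,\ \rho>0\}=\int_{Q_\pi}\int_0^\infty E\{fD^2\,\Phi(OX^\circ,O\varepsilon^\circ,q)\}\,d\rho\,dq .$$

*Proof.* First fix deterministic $\beta$ and $u\ne0$. The law of $(X,r)$ is the product of the Gaussian law of $X$ and Lebesgue measure in $r$, weighted by the normal density of $r-X\theta$. Choose $O$ uniformly subject to $Xu=\nu Oe_1$ and $r=O(r_1e_1+\rho e_2)$. Polar coordinates for $r$ contribute the factor $\rho^{n-2}$.

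Before weighting, the rows of $O^{\rm T}XP_u$ are independent $N(0,P_u/n)$ vectors. Only the first row $a_1$ of $O^{\rm T}X$ has a component along $u$. That component is $t=\nu/\|u\|$, with density proportional to $t^{n-1}e^{-nt^2/2}$.

The map $a_1\mapsto d=(u^{\rm T}a_1)a_1$ has Jacobian $2\nu^p$. The map $(r_1,a_2)\mapsto c=r_1a_1+\rho a_2$, with $a_2\perp u$, has Jacobian $\rho^{p-1}\nu/\|u\|$. Hence $(c,d,\rho,Z,O)$ has density $f$ relative to Lebesgue, Gaussian and Haar measures.

Now consider the affine map $\Psi(q)=(X^{\rm T}(Y-X\beta)-c,\ Gu-d)$ of the free coordinates. Its Jacobian is $D^2$. Let $\Phi$ be continuous with compact support in the set where $q\in Q_\pi$, $D\ne0$ and $r,v$ are linearly independent. For an approximate identity $\varphi_h$, the integral $\int\Phi D^2\varphi_h\{\Psi(q)\}\,dq$ is bounded by $\sup\Phi$ and converges to the value of $\Phi$ at the zero of $\Psi$.

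Take expectations and use the density just computed, which is continuous on this support. This gives the formula for such $\Phi$, and hence the equality of the two measures. ∎

From now on we regard $O$ and $Z$ as random variables with this joint law. The vector $Zu/\|u\|$ enters neither $f$ nor $X^\circ$, so it is an independent $N(0,I_{n-2}/n)$ vector. We add the requirement $\|Zu\|\le2\|u\|$ to $\mathcal G$.

Call $(q,\rho,Z)$ *regular*, with constant $K$, if
$$\|Z\|,\|a_2\|\le K,\qquad \|\beta\|,\|u\|,\|c\|,\|d\|,\rho\le K\sqrt n,\qquad \nu\ge\sqrt n/K .$$
Call it *strongly regular* if also $\rho\ge\sqrt n/K$. For a suitable $K$, the solution is regular on $\mathcal G\cap\{\rho>0\}$ and strongly regular on $\mathcal G\cap\mathcal U$.

**Lemma 2.** Fix $\rho$ and $Z$, and regard $f$ and $D$ as functions of $q\in\mathbb R^{4p}$. On a ball of radius $\kappa_0\sqrt n$ about a strongly regular point, the following hold, with $\kappa_0>0$ and the other constants depending on $K$ and $\eta$.

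(a) $\|\nabla\log f\|\lesssim\sqrt n$ and $\|\nabla^2\log f\|\lesssim1$.

(b) On any box in $k\ge1$ coordinates contained in the ball, the maximum of $D^2$ is at most $C^k$ times its average.

If only $\beta$ and $u$ vary, it suffices that the centre be regular.

*Proof.* In terms of $q/\sqrt n$, which ranges over a bounded set, $n^{-1}\log f$ is a constant plus a fixed expression. This expression involves inner products, the bounded operator $Z$, the factor $\sqrt n/\rho$, and powers and logarithms of $u^{\rm T}d/n$ and $\|u\|^2/n$. The last two quantities are bounded away from zero. The first two derivatives are therefore bounded independently of the dimension, which gives part (a).

If $c$ and $d$ are fixed, then $a_2=a_2^0-(u^{\rm T}a_2^0/u^{\rm T}d)\,d$, where $a_2^0$ is the value at the centre. The factor $\sqrt n/\rho$ then does not occur.

For part (b), $X^{\circ\rm T}X^\circ-Z^{\rm T}Z$ has rank at most 4. After multiplication by $\omega=\nu^4\|u\|^4$, its entries are polynomials in $q$ of bounded degree. Expanding the determinant shows that $\omega^4D$ is also a polynomial of bounded degree, and $\omega$ varies by a bounded factor on the ball. On an interval, the maximum of a non-negative polynomial of bounded degree is at most a constant times its average. Apply this in each coordinate in turn. ∎

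Each predictor has two *slacks*. The first is $|u_j|$ if $j\in A$ and $\lambda-|c_j|$ otherwise. The second is $|\beta_j|$ if $j\in B$ and $1-|d_j|$ otherwise. Truncate them at 1 and list them as $\sigma_1,\dots,\sigma_{2p}$.

**Lemma 3.** For every $h>0$:

(a) $E[1_{\mathcal G\cap\mathcal U}\,\#\{i:\sigma_i\le h\}]\lesssim nh$;

(b) $E\,\#\{j\in A\setminus B:|u_j|\le h\}\lesssim nh+e^{-n/C}$;

(c) $P(0<|\beta_j|\le h)\le h$ for every $j$.

*Proof.* We may take $h<1$. Slack $i$ corresponds to a free coordinate $q_i$. Put $\Lambda_i=1+|\partial\log f/\partial q_i|$.

From a strongly regular point, move $q_i$ away from its nearer boundary through a distance $\kappa_1/\Lambda_i$, where $\kappa_1$ is a small constant. The segment stays in $Q_\pi$ and in the set $\mathcal S$ of points that are strongly regular with constant $2K$. By lemma 2, both $f$ and $\Lambda_i$ change by bounded factors, and the initial value of $fD^2$ is at most $C\int\Lambda_ifD^2\,dq_i$ over the segment.

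On each line in direction $i$, the set $\{\sigma_i\le h\}$ has length at most $2h$. Lemma 1 now gives
$$P(\sigma_i\le h,\ \mathcal G\cap\mathcal U)\lesssim h\,E(\Lambda_i1_{\mathcal S}).$$
Since $\sum_i\Lambda_i\lesssim n$ on $\mathcal S$, part (a) follows.

If $A\ne B$ then $\rho>0$, because otherwise $c$ would be proportional to $d$. The same argument, at regular points and in the $u$-coordinates only, proves part (b).

For part (c), replacing $(Y,\beta_j)$ by $(Y+tX_j,\beta_j+t)$ preserves condition (7) while $\beta_j$ keeps its sign. On each such line, the values of $t$ with $0<|\beta_j|\le h$ therefore have measure at most $2h$. The conditional density of $t$ is at most $\|X_j\|/\sqrt{2\pi}$, and $E\|X_j\|\le1$. ∎

## Appendix C: Proof of theorem 2

Put $M=\lfloor\kappa n\rfloor$. The constants in this appendix do not depend on the small number $\kappa$. Let $\mathcal E$ be the event that the solution is strongly regular and unsaturated, with $|A\setminus B|\le M$.

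Enlarge the model by two sets $J_1,J_2$, each of $M$ null predictors. Null predictors are exchangeable, so in the enlarged model
$$P(J_1\subset A\setminus B,\ J_2\subset B\setminus A,\ |A\setminus B|\le2M)\le\{2M/(\eta n)\}^{2M}. \tag{13}$$

We bound the same probability from below by lemma 1. Extend each point of $\mathcal E$ by keeping $\rho$, appending Gaussian blocks $Z_1,Z_2$ to $Z$, and taking
$$\beta_i=0,\ c_i=\lambda,\ u_i\in(0,1),\ d_i\in(-1,1)\qquad(i\in J_1),$$
$$u_j=0,\ d_j=1,\ \beta_j\in(0,1),\ c_j\in(-\lambda,\lambda)\qquad(j\in J_2).$$
Write $f_+$ and $D_+$ for the quantities in the enlarged model, and $\varepsilon_\perp=-ZP_u\theta$ for the last $n-2$ entries of the original $\varepsilon^\circ$. Since $\|\varepsilon_\perp\|\lesssim\sqrt n$, there is a constant $C_1$ for which the event
$$\Omega=\{\|(Z_1,Z_2)\|\le C_1,\ \ \|(Z_1,Z_2)^{\rm T}\varepsilon_\perp\|\le C_1\sqrt M\}$$
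fails with Gaussian probability at most $81^{-M}/4$.

*The density.* When all the new entries of $(\beta,u,c,d)$ are zero, equation (12) gives $f_+=\{n/(2\pi\nu\rho)\}^{2M}f\ge C^{-M}f$. At this point every inner product among $\theta,u,c,d$ has zero gradient in the new entries. The only contribution to the gradient of $\log f_+$ in those entries comes from the last $n-2$ entries of $\varepsilon^\circ$. On $\Omega$ its norm is at most
$$(1+|u^{\rm T}\theta|/\|u\|^2)\,\|(Z_1,Z_2)^{\rm T}\varepsilon_\perp\|\lesssim\sqrt M .$$
The extensions lie within distance $C\sqrt M\le\kappa_0\sqrt n$ of this point. Lemma 2(a) therefore gives $f_+\ge C^{-M}f$ for all of them, on $\Omega$.

*The determinant.* At $u_{J_1}=0$ the old columns of $X^\circ$ are unchanged, and
$$|D_+|=|D|\,|\det(X_{J_1}^{\circ\rm T}TX^\circ_{J_2})|,\qquad T=I_n-X^\circ_BG_{AB}^{-1}X_A^{\circ\rm T}.$$
The matrix $T$ is idempotent of rank at least $\eta n$. Its lower right $(n-2)\times(n-2)$ block $T_0$ therefore has at least $k=\lceil\eta n\rceil-4$ singular values that are at least 1.

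The determinant is linear in each new column, so centring these independent columns can only reduce its second moment. The singular value decomposition and the Cauchy–Binet formula give
$$E D_+^2\ge D^2\,E\det(Z_1^{\rm T}T_0Z_2)^2\ge D^2\binom kM\Big(\frac{M!}{n^M}\Big)^2\ge D^2\Big(\frac M{Cn}\Big)^M .$$

A polynomial $V$ of degree $l$ in Gaussian variables satisfies $EV^4\le9^l(EV^2)^2$ (Janson, 1997, chapter 5). With $l=2M$, the Cauchy–Schwarz inequality shows that $\Omega$ retains at least half of $ED_+^2$. By lemma 2(b), integrating over $u_{J_1}\in(0,1)^M$ loses at most a further factor $C^M$.

The other new coordinates range over a set of volume $(4\lambda)^M$. The left-hand side of inequality (13) is thus at least $P(\mathcal E)\{M/(Cn)\}^M$. Hence $P(\mathcal E)\le(CM/n)^M$. Taking $\kappa$ small and adding $P(\mathcal G^c)$ completes the proof. ∎

## Appendix D: Directions in which the residual can move

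**Lemma 4.** On $\mathcal U$, outside an event of probability at most $e^{-n/C}$,
$$\operatorname{dist}\{d_J,\operatorname{span}(s_J,u_J,\beta^*_J)\}\gtrsim\sqrt n\quad\text{for all }J\subset A\setminus B\text{ with }|J|\ge\kappa n/2. \tag{14}$$

*Proof.* Fix $J$, the pattern, $\rho$, $Z$ and all free coordinates except $d_J$. Partition $(-1,1)^J$ into cubes of a small constant side. By lemma 2, on any cube containing a strongly regular point the maximum of $fD^2$ is at most $C^n$ times its average. For $h<1$, the fraction of a cube within distance $h\sqrt n$ of a three-dimensional subspace is at most $C^nh^{\kappa n/2-3}$. Integrate by lemma 1, sum over the at most $2^p$ sets $J$, and take $h$ small. ∎

Let $\mathcal F$ be the $\sigma$-field generated by $(\lambda,q,\rho,O,\tilde\varepsilon)$. It determines $r$ and $v$. Given $\mathcal F$, the matrix $Z$ has its Gaussian law weighted by $fD^2$.

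**Lemma 5.** Condition on $\mathcal F$. Suppose that $\nu,\rho\asymp\sqrt n$, that $|A\setminus B|\ge\kappa n$ and that condition (14) holds. Fix a set of predictors $F$, a non-zero subspace $\mathcal V\subset\mathbb R^n$ and a number $N$ with $|F|+\dim\mathcal V\le N\le\kappa n/2$. Let $e$ be a unit vector determined by $\mathcal F$ and $X_{B\cup F}$, and put
$$W=\{\xi\in\mathcal V+\operatorname{span}X_{B\cup F}:\ X_{A\setminus F}^{\rm T}\xi=0\}.$$
With conditional probability at least $1-6\exp(-N)$, every $\xi\in W$ satisfies
$$\|\Pi\xi\|\lesssim n^{-1/2}|v^{\rm T}\xi|+(N/n)^{1/2}\|\xi\|,$$
where $\Pi$ is the orthogonal projection on $\operatorname{span}(r,v,e)$.

*Proof.* Use coordinates in which $O$ is the identity. Let $J=A\setminus(B\cup F)$, and let $\mathcal L$ be the space of vectors supported on $J$ and orthogonal to $s$, $u$ and $\beta^*$. Every $g\in\mathcal L$ is also orthogonal to $c$ and $\theta$, so equation (11) gives
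$$Xg=(d^{\rm T}g)(e_1/\nu-\alpha e_2/\rho)+Zg, \tag{15}$$
where $Zg$ occupies the last $n-2$ coordinates.

Condition further on the restriction of $Z$ to $\mathcal L^\perp$. This fixes $\varepsilon$, $f$, all columns outside $J$, and $e$. The rest of $Z$ is Gaussian, weighted by $D^2$.

Since $X_B$ is fixed, $D$ is affine along any linear family of rank 1 changes of $Z$ on $\mathcal L$. An affine function $\ell$ of Gaussian variables satisfies $E\ell^4\le3(E\ell^2)^2$. Hence, conditionally on everything outside such a family, an event of Gaussian probability $\exp(-2N)$ has weighted probability at most $2\exp(-N)$.

We use the following observation twice. Let $g\in\mathcal L$ be a fixed unit vector, and let $z$ be the projection of $Zg$ on a fixed subspace. Then, with probability at least $1-2\exp(-N)$,
$$|z^{\rm T}\xi|\lesssim(N/n)^{1/2}\|\xi\|\qquad\text{for all }\xi\in W. \tag{16}$$
Indeed, invertibility of $G_{AB}$ gives $\dim W\le\dim\mathcal V+2|F|\le2N$. Enlarge $W$ by retaining only the constraints $(Xb)^{\rm T}\xi=0$ with $b$ supported on $A\setminus F$ and $b\perp g$. The enlarged space has dimension at most $2N+1$ and does not depend on $z$. Condition on all of $Z$ except $z$, and apply a $\chi^2$ tail bound to the projection of $z$ on this space.

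First take $g=g_1$, the unit vector along the projection of $d$ on $\mathcal L$, and $z=Zg_1$. Condition (14) gives $d^{\rm T}g_1\gtrsim\sqrt n$, and $\alpha=\lambda\|u\|_1/\nu^2\ge\lambda$. Since $(Xg_1)^{\rm T}\xi=0$, equations (15) and (16) give
$$|e_2^{\rm T}\xi|\lesssim|e_1^{\rm T}\xi|+(N/n)^{1/2}\|\xi\|,\qquad e_1^{\rm T}\xi=v^{\rm T}\xi/\nu .$$

Next choose a unit vector $e_3\perp e_1,e_2$ with $e\in\operatorname{span}(e_1,e_2,e_3)$. Let $b$ be the projection of $X^{\rm T}e_3$ on $\mathcal L\cap d^\perp$, a space of dimension at least $\kappa n/2-4$. Before weighting, $b$ is Gaussian with variance $1/n$ in each direction, and varying $b$ is a rank 1 change of $Z$. Thus $\|b\|\gtrsim1$ with probability at least $1-2\exp(-N)$.

Condition on the row $e_3^{\rm T}X$ and put $g_2=b/\|b\|$. Equation (15) becomes $Xg_2=\|b\|e_3+z$, where $z$ is the part of $Zg_2$ orthogonal to $e_3$. A second use of inequality (16) gives $|e_3^{\rm T}\xi|\lesssim(N/n)^{1/2}\|\xi\|$. Combining the three components proves the lemma. ∎

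## Appendix E: Proof of theorem 1

By a subsequence argument, it suffices to prove the bounds in probability along arbitrary sequences with $n\to\infty$ and $\delta\to0$. All $O_P$ and $o_P$ statements refer to the event $\mathcal U$. Put $x=\delta^{2/3}$.

Primes denote the perturbed problem. After rescaling by factors that tend to 1, this problem satisfies our assumptions with $\eta/2$ and a slightly larger interval. Appendices A and B therefore apply to it. Under P3 we pad $r'$ and $v'$ with zeros on $R$, so that $c'=X^{\rm T}r'$ and $d'=X^{\rm T}v'$. A subscript $R$ means that the entries outside $R$ are set to zero.

Put $w=r/\lambda$, $w'=r'/\lambda'$, $\xi=w'-w$ and $\Delta=\beta'-\beta$. Then
$$\lambda'\xi=\zeta-X\Delta, \tag{17}$$
where $\zeta=-\delta w$ under P1, $\zeta=\delta\tilde\varepsilon$ under P2 and $\zeta=-(Y-X\beta')_R$ under P3. In each case $\zeta$ lies in an $\mathcal F$-measurable space $\mathcal V$ of dimension at most $1+n\delta^2$.

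### E.1. The duality gap

Define
$$\Gamma_1=(u'-u)^{\rm T}(c'/\lambda'-c/\lambda),\qquad \Gamma_2=(\beta'-\beta)^{\rm T}(d'-d).$$
By condition (7), every summand in both inner products is non-negative, and $|v^{\rm T}\xi|=|u^{\rm T}(c'/\lambda'-c/\lambda)|\le\Gamma_1$. We claim that, with no restriction to $\mathcal U$,
$$E(\Gamma_1+\Gamma_2+\|\zeta\|^2)\lesssim n\delta^2. \tag{18}$$

Under P1, equation (17) gives
$$\lambda\Gamma_1+\Gamma_2=\delta(v-v')^{\rm T}w'\le\delta(\|u\|_1-\|u'\|_1).$$
On integrating over $\lambda\in I$, the right-hand side telescopes and is at most $C\delta^2\|Y\|^2$ by inequalities (8).

Under P2, $\lambda\Gamma_1+\Gamma_2=\delta\tilde\varepsilon^{\rm T}(v'-v)$. Here $E\tilde\varepsilon^{\rm T}v=0$ and $E(\tilde\varepsilon\mid X,Y')=\delta(\varepsilon+\delta\tilde\varepsilon)/(1+\delta^2)$, so inequalities (8) again give the claim. In these two cases the bound on $\zeta$ is immediate.

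Under P3, the terms from the retained rows cancel, leaving
$$\lambda\Gamma_1+\Gamma_2=v_R^{\rm T}(Y-X\beta')_R-r_R^{\rm T}(Xu')_R .$$
All four vectors have expected squared norm $\lesssim m$. For $v_R$ and $r_R$ this follows from exchangeability of the rows. For the other two it follows from inequality (10), because the deleted rows are independent of $(\beta',u')$. This proves inequality (18).

### E.2. Few signs change

Each $j\in B'\setminus B$ has $1-|d_j|\le x$, or has $0<|\beta'_j|\le x$, or contributes at least $x^2$ to $\Gamma_2$. Lemma 3 and inequality (18) give $|B'\setminus B|=O_P(nx)=o_P(n)$. With probability tending to 1 the perturbed fit is therefore unsaturated at level $\eta/2$. In this subsection, expectations are restricted to $\mathcal G\cap\mathcal U$ and its counterpart for the perturbed problem.

Say that a slack *switches* if the corresponding sign, of $u_j$ or of $\beta_j$, differs between the two solutions. Let $S\subset\{1,\dots,2p\}$ be the set of switches, and let $F$ be the set of predictors involved.

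A switch contributes $\gtrsim\sigma_i\sigma_i'$ to $\Gamma_1+\Gamma_2$. For example, if $\beta_j\ne0=\beta_j'$, the contribution is at least $|\beta_j|(1-|d_j'|)$. If the sign reverses, it is $2(|\beta_j|+|\beta_j'|)$. The other cases are the same.

By lemma 3, the expected number of slacks with $\sigma_i\le x$ is $\lesssim nx$. For $l\ge0$, a switch with $\sigma_i>2^lx$ has either $\sigma_i'\le2^{-l/2}x$ or $\sigma_i\sigma_i'\ge2^{l/2}x^2$. Since $\delta^2=x^3$, the expected number of such switches is $\lesssim2^{-l/2}nx$. Define
$$\operatorname{cost}(S)=\sum_{i\in S}\{1+2\log(1+\sigma_i/x)\},\qquad H=\sum_{i=1}^{2p}(1+\sigma_i/x)^{-2}.$$
Summing over $l$, and using lemma 3 for $H$, we obtain
$$E\operatorname{cost}(S)+EH\lesssim nx. \tag{19}$$

The vector $\Delta$ is supported on $B\cup F$, and $\delta=o(\psi)$. Hence (G2) and equations (17) and (18) give, with probability tending to 1,
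$$\|\Delta\|\asymp\|X\Delta\|=\lambda'\|\xi\|+o_P(\psi\sqrt n). \tag{20}$$

### E.3. The lower bound

For every candidate switch set $S_0$, with predictor set $F_0$, choose a unit vector $e$ as follows. Under P1 and P2, take the direction of the part of $\zeta$ orthogonal to $X_{B\cup F_0}$. Under P3, take the direction of $r_R$. For a constant $L\ge1$, put
$$N(S_0)=\operatorname{cost}(S_0)+H+\dim\mathcal V+L .$$
This number is $\mathcal F$-measurable. By theorem 2 and lemma 4, the hypotheses of lemma 5 hold on $\mathcal U$ with probability tending to 1. Apply that lemma to every $S_0$ with $N(S_0)\le\kappa n/2$. The total failure probability is at most
$$6\exp(-L-H)\prod_i\{1+(1+\sigma_i/x)^{-2}\}\le6\exp(-L).$$

For the actual switch set, $\xi\in W$. This follows from equation (17) and from $X_i^{\rm T}w=X_i^{\rm T}w'=s_i$ for $i\in A\setminus F$. Also $N(S)=O_P(nx+1)=o_P(n)$. Since $L$ is arbitrary,
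$$\|\Pi\xi\|=O_P\{\delta^2\sqrt n+(x+1/n)^{1/2}\|\xi\|\}. \tag{21}$$

Under P1 and P2, property (G2) gives $\lambda'|e^{\rm T}\xi|=|e^{\rm T}\zeta|\gtrsim\delta\sqrt n$. Under P3, $\lambda|e^{\rm T}\xi|=\|r_R\|$. Here $\|r\|\gtrsim\sqrt n$, and $r/\|r\|$ is uniform on the sphere by rotational invariance. Thus in all three cases $\|\Pi\xi\|/(\delta\sqrt n)$ is bounded away from zero in probability.

Since $\delta(x+1/n)^{-1/2}\asymp\psi$, equation (21) shows that $\|\xi\|/(\psi\sqrt n)$ is bounded away from zero in probability. Equation (20) now gives the lower bounds in parts (a) and (b).

### E.4. The upper bound

Suppose first that $\delta\ge an^{-3/2}$ for a fixed $a>0$. Put $h=Lx$ with $L\ge1$ fixed, and let $\Pi_0$ project on $\operatorname{span}(r,v)$. Consider the event
$$\mathcal H=\mathcal G\cap\mathcal U\cap\big\{\|\xi-\Pi_0\xi\|\ge\max(h\sqrt n,\|\Pi_0\xi\|)\big\}.$$
By equation (21), $P(\mathcal U,\ \|\xi\|\ge2h\sqrt n)\le P(\mathcal H)+o(1)$.

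Add an independent null column $X_0$. Given data in $\mathcal H$, with probability $\gtrsim h$,
$$|X_0^{\rm T}v|\le\tfrac12,\qquad 1-2h\le X_0^{\rm T}w\le1-h,\qquad X_0^{\rm T}w'>1. \tag{22}$$
Indeed, by expression (9) the covariance matrix of $(X_0^{\rm T}v,X_0^{\rm T}w)$ has eigenvalues of order 1. The first two conditions therefore have probability $\gtrsim h$, and they imply $|X_0^{\rm T}\Pi_0\xi|\lesssim\|\Pi_0\xi\|/\sqrt n$. The independent variable $X_0^{\rm T}(\xi-\Pi_0\xi)$ then makes $X_0^{\rm T}\xi>2h$ with probability $\gtrsim1$.

Under conditions (22), adding $X_0$ leaves the unperturbed solution unchanged. The enlarged perturbed solution must have $(\beta_0',u_0')\ne(0,0)$. Otherwise it would equal the old perturbed solution, which violates the new constraint. Hence one of three events occurs in the enlarged model:

* $0<|\beta_0'|\le x$;
* $\beta_0'=0$ and $0<|u_0'|\le x$;
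* predictor 0 contributes at least $hx$ to $\Gamma_1+\Gamma_2$.

Apply lemma 3(b), lemma 3(c) and inequality (18) to the enlarged model, and use exchangeability of its null predictors. The three probabilities sum to at most
$$C\{x+e^{-n/C}+\delta^2/(hx)\}\lesssim x .$$
Thus $P(\mathcal H)\lesssim x/h=1/L$, and so $\|\xi\|=O_P(x\sqrt n)$. Equation (20) gives the upper bounds, since $x\le\max(1,a^{-1/3})\psi$.

Smaller values of $\delta$ arise only under P1 and P2. Put $\delta_1=an^{-3/2}$. By inequality (19), a perturbation of size $\delta_1$ causes a switch with probability at most $Ca^{2/3}+o(1)$. If there is no switch, convex combinations of the two solutions satisfy condition (7) at all intermediate sizes. For $\delta\le\delta_1$ we then have
$$\|\Delta(\delta)\|=(\delta/\delta_1)\|\Delta(\delta_1)\|=O_P(n\delta).$$
Since $a$ can be arbitrarily small, parts (a) and (b) are proved.

### E.5. Individual coefficients

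By (G4) and inequality (19), $|A\setminus F|\ge\kappa_2n$ with probability tending to 1, for a constant $\kappa_2\in(0,1)$. On an overwhelming event,
$$\|X_T^{\rm T}Xb\|\gtrsim\|b\|\quad\text{whenever }|T|\ge\kappa_2n\text{ and }|\operatorname{supp}b|\le\kappa_2n/2. \tag{23}$$
To see this, fix $T$ and a unit vector $b$. Given $Xb$, the vector $X_T^{\rm T}Xb$ is Gaussian with variance $\|Xb\|^2/n$ in at least $|T|-1$ directions. If $\|Xb\|\gtrsim1$, as it is under (G2), its norm is at most $h$ with probability at most $(Ch)^{\kappa_2n-1}$. A net argument involves at most $4^p(C/h)^{\kappa_2n/2}$ pairs $(T,b)$, so a small constant $h$ gives inequality (23).

Let $b$ retain the $\lfloor\kappa_2n/2\rfloor$ largest entries of $\Delta$. Equation (17) gives $X_{A\setminus F}^{\rm T}X\Delta=X_{A\setminus F}^{\rm T}\zeta$, whose norm is $o_P(\|\Delta\|)$. Inequality (23) then yields $\|b\|\lesssim\|\Delta-b\|+o_P(\|\Delta\|)$, so $\|\Delta-b\|\gtrsim\|\Delta\|$ with probability tending to 1. Every retained entry is at least $\|\Delta-b\|/\sqrt p$ in absolute value. This proves part (c). ∎

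## Appendix F: Proofs of the results in Section 3

*Proof of proposition 1.* Equation (17) also holds for the lasso. Its optimality condition is $X^{\rm T}w\in\partial\|\beta\|_1$, so $\xi^{\rm T}X\Delta\ge0$ and hence $\|X\Delta\|\le\|\zeta\|$.

Comparing the objective (3) with its value at zero gives $\|r\|\le\|Y\|$ and $\lambda\|\beta\|_1\le\|Y\|^2$. As in Appendix A, $E\|\beta\|^2\lesssim n$, and as in Appendix E.1, $E\|\zeta\|^2\lesssim n\delta^2$. The statement about coefficients follows from (G2). ∎

*Proof of corollary 1.* Let $C_0\ge1$ be the constant of theorem 1 at level $\tau/8$. Choose $L>8C_0^6$, and put
$$\delta_1=\max(1/n,\,8C_0h)^{3/2},\qquad \delta_2=L\delta_1 .$$
Both are at most $\delta_0$ when $h$ is small and $n$ is large. Call $\lambda$ good if inequality (6) holds at both sizes. By Markov's inequality, good points make up at least half of $I$ with probability at least $1-\tau$.

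Suppose that the approximation is affine on $[\lambda,\lambda+\delta_2]\subset I$ for a good $\lambda$. Then
$$C_0(L\delta_1)^{2/3}\ge L(\delta_1^{2/3}/C_0-4h)\ge L\delta_1^{2/3}/(2C_0),$$
which contradicts the choice of $L$. Every good point is therefore within $\delta_2$ of the right-hand end of a piece. There are at least $|I|/(2\delta_2)$ pieces. ∎

*Proof of corollary 2.* Apply theorem 1 under P3 with $m=1$, at level $\tau/4$. By Markov's inequality, with probability at least $1-\tau$, at least half of the indices $i$ satisfy $\|\hat\beta^{(-i)}-\hat\beta\|^2\ge n^{1/3}/C$. The second assertion follows from conditions (4) and (10). ∎

## References

Aldous, D. and Percus, A. G. (2003) Scaling and universality in continuous length combinatorial optimization. *Proc. Natn. Acad. Sci. USA*, **100**, 11211–11215.

Asif, M. S. and Romberg, J. (2009) Dantzig selector homotopy with dynamic measurements. *Proc. SPIE*, **7246**.

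Azaïs, J.-M. and Wschebor, M. (2009) *Level Sets and Extrema of Random Processes and Fields*. Hoboken: Wiley.

Bach, E. and Huiberts, S. (2025) Optimal smoothed analysis of the simplex method. *Preprint* arXiv:2504.04197.

Bayati, M. and Montanari, A. (2012) The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory*, **58**, 1997–2017.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009) Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, **37**, 1705–1732.

Borgwardt, K. H. (1987) *The Simplex Method: a Probabilistic Analysis*. Berlin: Springer.

Candes, E. and Tao, T. (2007) The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, **35**, 2313–2351.

Dicker, L. and Lin, X. (2013) Parallelism, uniqueness, and large-sample asymptotics for the Dantzig selector. *Can. J. Statist.*, **41**, 23–35.

Efron, B., Hastie, T. and Tibshirani, R. (2007) Discussion of "The Dantzig selector". *Ann. Statist.*, **35**, 2358–2364.

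El Karoui, N. and Purdom, E. (2018) Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.*, **19**, no. 5, 1–66.

James, G. M., Radchenko, P. and Lv, J. (2009) DASSO: connections between the Dantzig selector and lasso. *J. R. Statist. Soc.* B, **71**, 127–142.

Janson, S. (1997) *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

Mangasarian, O. L. and Shiau, T.-H. (1987) Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control Optimizn*, **25**, 583–595.

Meinshausen, N., Rocha, G. and Yu, B. (2007) A tale of three cousins: Lasso, L2Boosting and Dantzig. *Ann. Statist.*, **35**, 2373–2384.

Pang, H., Vanderbei, R., Liu, H. and Zhao, T. (2017) Parametric simplex method for sparse learning. *Preprint* arXiv:1704.01079.

Rudelson, M. and Vershynin, R. (2008) The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, **218**, 600–633.

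Sharma, D. (2026) Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. *Preprint* arXiv:2611.41887.

Spielman, D. A. and Teng, S.-H. (2004) Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. Ass. Comput. Mach.*, **51**, 385–463.

Tibshirani, R. (1996) Regression shrinkage and selection via the lasso. *J. R. Statist. Soc.* B, **58**, 267–288.
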